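# Frequency detuning and multi-cluster tori of adaptive Kuramoto networks: an existence condition of optimal worst-case order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that directed Kuramoto networks with adaptive coupling have invariant multi-cluster tori even under strong plasticity, provided that linked clusters are sufficiently detuned. As in the theorem of Feketa, Schaum and Meurer, the nodes of a cluster must share their natural frequency and their number of incoming links from each other cluster. The learning rule is any $C^1$ function, no non-resonance condition is imposed, and the size of the network enters only through inter-cluster in-degrees. If the frequencies of linked clusters differ by at least $\Omega$, the admissible plasticity gain grows like $\Omega$ for rules of zero mean and like $\sqrt\Omega$ otherwise. The torus is unique and Lipschitz, and it attracts exponentially every solution whose phases stay clustered. We also construct one-way chains of two or three clusters that have no continuous cluster torus. They show that our bound in terms of $\Omega$ is optimal, up to an absolute factor, in the worst case over networks and rules.

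## I. Introduction

Groups of neurons that oscillate in phase take part in memory processes [1], and the synapses between them change with their activity [2]. Kuramoto networks with adaptive coupling are a standard model of this interplay [3]. A basic question is whether such a network can split into phase clusters in such a way that the coupling strengths become functions of the cluster phases. The corresponding object in the state space is an invariant torus.

Complete synchronization under adaptive coupling is analyzed in [4], [5]. For static coupling, [6] gives conditions for the invariance and stability of phase clusters and shows that frequency differences between clusters can promote stability. Frequency clusters of identical adaptive oscillators are constructed in [7], where the inter-cluster strengths become smaller as the frequency differences grow. The bifurcations of two adaptive oscillators, including the appearance of foci and the coexistence of locked and drifting states, are described in [8].

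The closest result is due to Feketa, Schaum and Meurer [9, Theorem 3]. They obtain a multi-cluster torus under two structural assumptions and a smallness condition on the plasticity gain $\mu$. The same condition underlies their stability theorem [10]. It deteriorates with the total number of inter-cluster links, and separating the cluster frequencies never raises the admissible gain above a fixed multiple of $\gamma^2$, where $\gamma$ is the decay rate of the couplings. More recently, Kuehn and Murphy [11] obtained invariant graphs of coupling strengths for more general interactions by Fenichel theory. Their result requires sufficiently fast adaptation.

In this paper, we keep the structural assumptions of [9] and replace the smallness condition by one in which every link is discounted according to its detuning (Theorem 1). Suppose that linked clusters are detuned by at least $\Omega$ and that each node receives at most $c$ inter-cluster links. Let $\delta$ bound the $C^1$ norm of the learning rule, and let $\delta_0\le\delta$ bound the modulus of its mean. Then the torus exists whenever $\mu c\le\Lambda/200$, where

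$$\Lambda=\min\left\{\frac{\gamma(\gamma+\Omega)}{\delta},\ \frac{\gamma^{3/2}(\gamma+\Omega)^{1/2}}{\delta_0}\right\}\tag{1}$$

and the second entry is $+\infty$ if $\delta_0=0$. Conversely, there is an absolute constant $C_0$ such that, whenever $\mu c\ge C_0\Lambda$, some directed network and rule obeying these bounds have no cluster torus (Theorem 2).

Exponentially weighted estimates on backward time intervals, and the use of non-real eigenvalues as an obstruction, come from the theory of inertial manifolds; see the survey [12]. Rapid oscillations have been combined with invariant manifold and attractor theory in [13], [14]. The new ingredients here are a link-by-link averaging estimate that is uniform in the network and in its resonances, and the matching counterexamples.

Section II contains two lemmas on invariant tori. Section III states and proves the existence theorem. Section IV applies it to the choice of cluster frequencies and proves optimality. Section V discusses what remains open.

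### Notation

We write $\mathcal T_m=(\mathbb R/2\pi\mathbb Z)^m$. For a function $f$ on $\mathcal T_1$, its mean is $\langle f\rangle$, and $|f|_0=\max|f|$, $|f|_1=\max\{|f|_0,|f'|_0\}$. Smooth means $C^\infty$, and $\mathrm i$ is the imaginary unit.

## II. Invariant tori in $\mathcal T_m\times\mathbb R^n$

### A. Bounded solutions

Let $\gamma>0$, let $a$ and $f$ be of class $C^1$, and consider

$$\dot\varphi=a(\varphi,x),\qquad \dot x=-\gamma x+f(\varphi),\qquad(\varphi,x)\in\mathcal T_m\times\mathbb R^n.\tag{2}$$

Since $f$ is bounded, (2) generates a flow $\Phi_t$, $t\in\mathbb R$.

**Definition 1.** An *invariant torus* of (2) is a forward invariant graph $\{x=u(\varphi)\}$ of a continuous function $u:\mathcal T_m\to\mathbb R^n$.

Let $\mathcal A$ be the union of the trajectories that are bounded on $\mathbb R$. Along each of them,

$$x(t)=\int_0^\infty e^{-\gamma\tau}f(\varphi(t-\tau))\,d\tau.\tag{3}$$

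**Lemma 1.** *The set $\mathcal A$ projects onto $\mathcal T_m$. Every invariant torus is mapped onto itself by each $\Phi_t$ and is contained in $\mathcal A$.*

*Proof.* For continuous $u$, the $\mathcal T_m$-component of $\varphi\mapsto\Phi_t(\varphi,u(\varphi))$ is homotopic to the identity. It has degree one and is therefore surjective. This gives the second assertion.

The compact set $B=\{\|x\|\le\gamma^{-1}\max\|f\|\}$ is forward invariant. Taking $u=0$, we see that each of the nested compact sets $\Phi_t(B)$, $t\ge0$, meets every fibre $\{\varphi\}\times\mathbb R^n$. So does their intersection, which lies in $\mathcal A$. ∎

### B. An obstruction

**Lemma 2.** *Let $v:\mathbb R\to\mathbb R$ be continuous, and let $\Pi$ be a planar $C^1$ map defined near its graph. Suppose that $\Pi(\chi,v(\chi))=(h(\chi),v(h(\chi)))$ with $h$ increasing. Then $D\Pi$ has real eigenvalues at every fixed point on the graph.*

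*Proof.* Let $P$ be such a fixed point. Choose points $P_n\to P$ on the graph, to the right of $P$, such that $(P_n-P)/\|P_n-P\|$ converges to a vector $\zeta$. All iterates of $P_n$ lie to the right of $P$. Hence the first component of $D\Pi(P)^j\zeta$ is nonnegative for all $j\ge0$.

If the eigenvalues were $re^{\pm\mathrm i\vartheta}$ with $r>0$ and $0<\vartheta<\pi$, this component would be $Cr^j\cos(j\vartheta+\vartheta_0)$. Here $C\ne0$, because $\zeta$ and $D\Pi(P)\zeta$ are linearly independent. Such a sequence takes negative values. ∎

In our applications $h$ is continuous and injective with $h(\chi+2\pi)=h(\chi)+2\pi$, so it is increasing.

## III. Multi-clustering in detuned adaptive networks

### A. Main result

Consider a directed graph on $N$ nodes with adjacency entries $a_{ij}\in\{0,1\}$, $a_{ii}=0$, and the network

$$\begin{aligned}\dot\theta_i&=w_i+\sum_{j}a_{ij}k_{ij}\sin(\theta_j-\theta_i),\\ \dot k_{ij}&=-\gamma k_{ij}+\mu\Gamma(\theta_j-\theta_i).\end{aligned}\tag{4}$$

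There is one strength $k_{ij}$ for each link, $\mu,\gamma>0$, and $\Gamma\in C^1(\mathcal T_1)$. Fix $\delta>0$ and $\delta_0$ with

$$|\Gamma|_1\le\delta,\qquad|\langle\Gamma\rangle|\le\delta_0\le\delta .$$

Let $\mathcal P_1,\dots,\mathcal P_m$, $m\ge2$, be a partition of the nodes. The phases are *clustered* if there is $\varphi\in\mathcal T_m$ with $\theta_i=\varphi_s$ for all $s$ and all $i\in\mathcal P_s$.

**Definition 2.** A *cluster torus* is a forward invariant set of (4) of the form

$$\{\theta_i=\varphi_s\ (i\in\mathcal P_s),\ k=u(\varphi):\ \varphi\in\mathcal T_m\}$$

with $u$ continuous. We call it *attracting* if $k(t)-u(\varphi(t))\to0$ along every solution whose phases are clustered for all $t\ge0$.

The structural assumptions of [9] are the following.

- **(A1)** All nodes of $\mathcal P_s$ have the same natural frequency $\bar w_s$.
- **(A2)** For $r\ne s$, the number $c_{sr}=\sum_{j\in\mathcal P_r}a_{ij}\ge0$ does not depend on $i\in\mathcal P_s$.

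Let $\mathcal L=\{(s,r):s\ne r,\ c_{sr}>0\}$ and $c_{max}=\max_s\sum_{r\ne s}c_{sr}$. For a family $x=(x_\ell)_{\ell\in\mathcal L}$ of nonnegative numbers, put

$$\mathcal D(x)=\max_{s\ne r}\Big(\sum_{q\ne s}c_{sq}x_{sq}+\sum_{q\ne r}c_{rq}x_{rq}\Big),\qquad d=\mathcal D(1)\le2c_{max}.$$

The functional $\mathcal D$ is monotone, subadditive and positively homogeneous. For $\ell=(s,r)\in\mathcal L$, define the detuning $\omega_\ell=\bar w_r-\bar w_s$ and the discount factor

$$\eta_\ell=\min\left\{1,\ \frac{10\gamma+2K\delta_0/\delta}{|\omega_\ell|}+\frac{10K^2}{\omega_\ell^2}\right\},\qquad K=\frac{\mu\delta_0d}{\gamma},\tag{5}$$

with $\eta_\ell=1$ if $\omega_\ell=0$. Finally, let $\xi\approx0.4534$ be the real root of $\xi^3+2\xi=1$, and set

$$\kappa=\frac{\sqrt{1+\xi^2}}{\xi(1-\xi)}\approx4.430 .$$

**Theorem 1.** *Assume (A1), (A2) and*

$$\kappa\,\mu\,\delta\,\mathcal D(\eta)<\gamma^2.\tag{A3*}$$

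*Then (4) has exactly one cluster torus, and its function $u$ is Lipschitz. Along every solution whose phases are clustered for all $t\ge0$, we have $\|k(t)-u(\varphi(t))\|=O(e^{-\gamma t/2})$.*

**Remark 1.** Let $c_{out}$ be the number of inter-cluster links, and let $w_{min},w_{max}$ be the extreme values of $|w_i|$. Condition (A3) of [9] requires $w_{min}>\mu\gamma^{-1}\delta c_{max}$ and

$$4\mu\delta\sqrt{c_{out}}\,\Big(\sum_{s\ne r}c_{sr}\Big)\frac{w_{max}+\mu\gamma^{-1}\delta c_{max}}{w_{min}-\mu\gamma^{-1}\delta c_{max}}<\gamma^2.\tag{6}$$

Since $\mathcal D(\eta)\le\sum_{s\neq r} c_{sr}$ and $\kappa<4\sqrt2$, it implies (A3\*) whenever $c_{out}\ne1$. The case $c_{out}=1$ arises only if zero values of $c_{sr}$ are admitted, and then (6) is in fact insufficient (Remark 3).

**Remark 2.** Condition (A3\*) involves only frequency differences along links. It holds for all frequencies if $9\mu\delta c_{max}\le\gamma^2$. For a rule of zero mean, such as the Hebbian rule $\Gamma=\cos$, one may take $\eta_\ell=\min\{1,10\gamma/|\omega_\ell|\}$.

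### B. Proof of Theorem 1

We first reduce (4) to a system for the clusters. By Lemma 1, the bounded trajectories of that system cover $\mathcal T_m$, so the task is to show that they form a graph. Two integrations by parts make the detuning visible, one in the coupling equation and one in the phase equation. They yield bounds on single solutions and then on the difference of two solutions.

**Step 1: reduction.** For $\ell=(s,r)\in\mathcal L$, write $\psi_\ell=\varphi_r-\varphi_s$, and consider

$$\dot\varphi_s=\bar w_s+\sum_{r\ne s}c_{sr}k_{sr}\sin\psi_{sr},\qquad\dot k_\ell=-\gamma k_\ell+\mu\Gamma(\psi_\ell).\tag{7}$$

By (A1) and (A2), a solution of (7) gives a clustered solution of (4). We put $k_{ij}=k_{sr}$ for $i\in\mathcal P_s$, $j\in\mathcal P_r$, $s\neq r$, and $k_{ij}=\mu\Gamma(0)/\gamma$ inside clusters.

Conversely, a cluster torus is an invariant torus of the system of type (2) formed by one phase equation per cluster and all coupling equations. By Lemma 1 and (3), its strengths have exactly the form just described. Thus cluster tori of (4) correspond bijectively to invariant tori of (7).

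Along any clustered solution of (4), the intra-cluster strengths tend to $\mu\Gamma(0)/\gamma$ at rate $\gamma$. Differences of strengths belonging to the same pair $(s,r)$ decay at the same rate. Moreover, for fixed nodes $i_s\in\mathcal P_s$, the phases $\varphi_s$ and the averages $c_{sr}^{-1}\sum_{j\in\mathcal P_r}a_{i_sj}k_{i_sj}$ solve (7). It is therefore enough to prove the theorem for (7), and we may assume $\mathcal L\ne\varnothing$.

Rescaling time, frequencies and strengths, we take $\gamma=1$. Put $g=\mu\Gamma$, $\alpha=\mu\delta$ and $\alpha_0=\mu\delta_0$, so that $K=\alpha_0d$. Since (A3\*) is strict and its left side is continuous in $(\delta,\delta_0)$, we may increase both numbers by the same small amount. Then

$$|g|_1<\alpha,\qquad|\langle g\rangle|<\alpha_0\le\alpha,\qquad\alpha\mathcal D(\eta)<1/\kappa<1/4 .\tag{8}$$

Set $W=1+1.25K$ and $\rho=1-\xi$. We shall use

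$$1/\xi<2.25,\qquad1/\rho<2,\qquad\rho\kappa=\sqrt{1+\xi^{-2}}<2.5 .$$

**Step 2: two identities.** For $\ell=(s,r)$, let

$$p_\ell=\dot\psi_\ell-\omega_\ell=\sum_{q\ne r}c_{rq}k_{rq}\sin\psi_{rq}-\sum_{q\ne s}c_{sq}k_{sq}\sin\psi_{sq}.\tag{9}$$

Call $\ell$ *fast* if $|\omega_\ell|\ge10$ and *slow* otherwise. By (5), fast pairs have $1/|\omega_\ell|\le\eta_\ell/10$, and slow pairs have $\eta_\ell=1$.

The function

$$G(\psi)=\frac1{2\pi}\int_0^{2\pi}(\sigma-\pi)\,g(\psi+\sigma)\,d\sigma$$

satisfies $G'=g-\langle g\rangle$ and $|G|_1\le\frac\pi2|g|_1\le1.6\alpha$. For a fast pair, omit the index $\ell$ and put $z=k-\langle g\rangle-G(\psi)/\omega$. Direct differentiation gives

$$\dot z=-z-\frac{G(\psi)+G'(\psi)\,p}{\omega},\tag{10}$$

$$\omega\,k\sin\psi=-\frac{d}{dt}(k\cos\psi)+g(\psi)\cos\psi-k\cos\psi-p\,k\sin\psi.\tag{11}$$

**Step 3: bounds on one solution.** We claim that

$$|k_\ell|\le\alpha,\quad|p_\ell|\le W\quad\text{for all }\ell,\qquad|k_\ell|\le b_\ell:=\alpha_0+\frac{\alpha(3.2+1.6W)}{|\omega_\ell|}\quad\text{for fast }\ell.\tag{12}$$

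These bounds hold for all $t$ along trajectories in $\mathcal A$, and for all large $t$ along every solution.

Let $|f|_\infty$ denote $\sup_{\mathbb R}|f|$ in the first case and $\limsup_{t\to\infty}|f|$ in the second. In both cases, a bounded solution of $\dot y=-y+f$ satisfies $|y|_\infty\le|f|_\infty$. Hence $|k_\ell|_\infty<\alpha$, and $V=\max_\ell|p_\ell|_\infty$ is finite. For fast pairs, (10) gives

$$|k_\ell|_\infty<\alpha_0+\frac{1.6\alpha(2+V)}{|\omega_\ell|}.$$

Consequently $|k_\ell|_\infty\le\alpha_0+\alpha\eta_\ell(1+0.16V)$ for all pairs. By (8) and (9),

$$V\le K+\tfrac14(1+0.16V).$$

Thus $V<W$, and (12) follows.

**Step 4: comparison of two solutions.** Take two solutions that satisfy (12) on $[-T,0]$. Lift their phases to $\mathbb R^m$, and denote differences between them by $\Delta$. In this step, let

$$\|f\|=\max_{-T\le t\le0}e^{\rho t}|f(t)|,$$

and write $P\preceq Q$ if $P\le Q+Ce^{-\rho T}$ with $C$ independent of $T$ and of the two solutions. Direct integration shows that

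$$\|y\|\le e^{-\rho T}|y(-T)|+\frac{\|f\|}{\xi}\quad\text{if }\dot y=-y+f,\qquad\qquad\Big\|\int_t^0f\Big\|\le\frac{\|f\|}\rho.\tag{13}$$

Define

$$Z=\max_\ell\max\Big\{\|\Delta\psi_\ell\|,\frac{\|\Delta p_\ell\|}{W}\Big\},\quad M_\ell=\|\Delta(k_\ell e^{\mathrm i\psi_\ell})\|,\quad J_\ell=\Big\|\int_t^0\Delta(k_\ell\sin\psi_\ell)\Big\|.$$

*Estimate of $\Delta p$.* For every pair, (12) gives $|\Delta(ke^{\mathrm i\psi})|^2\le(\Delta k)^2+\alpha^2(\Delta\psi)^2$. Applying (13) to the coupling equation, we obtain

$$\|\Delta k_\ell\|\preceq\alpha Z/\xi,\qquad M_\ell\preceq\rho\kappa\alpha Z\le2.5\alpha Z.\tag{14}$$

For a fast pair, $\|\Delta G(\psi)\|\le1.6\alpha Z$ and $\|\Delta(G'(\psi)p)\|\le2.6\alpha WZ$. Also $|\Delta z(-T)|\le3\alpha$. So (10) and (13) give

$$\|\Delta k_\ell\|\preceq\frac{\alpha}{|\omega_\ell|}\big(1.6+2.25(1.6+2.6W)\big)Z=\frac{\alpha(5.2+5.85W)}{|\omega_\ell|}Z .$$

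Since $M_\ell\le\|\Delta k_\ell\|+b_\ell Z$, it follows that

$$M_\ell\preceq\Big(\alpha_0+\frac{\alpha(8.4+7.5W)}{|\omega_\ell|}\Big)Z.\tag{15}$$

Use (15) for fast pairs, and (14) together with $W\ge1$ for slow ones. In both cases,

$$M_\ell\preceq\big(\alpha_0+\alpha\eta_\ell(1.75+0.75W)\big)Z .$$

By (8), (9) and $K=0.8(W-1)$,

$$\|\Delta p_\ell\|\le\mathcal D(M)\preceq\Big(K+\frac{1.75+0.75W}{4}\Big)Z\le0.99\,WZ.\tag{16}$$

*Estimate of $\Delta\psi$.* For every pair, (13) and (14) give $J_\ell\preceq\kappa\alpha Z$.

For a fast pair, we integrate (11). The two boundary terms contribute at most $2M_\ell$. The function $g(\psi)\cos\psi$ has Lipschitz constant at most $1.5\alpha$, and $\|\Delta(pk\sin\psi)\|\le WM_\ell+b_\ell WZ$. Therefore

$$|\omega_\ell|J_\ell\le4M_\ell+3\alpha Z+2W(M_\ell+b_\ell Z).$$

Insert (14) into the first term, and (12) and (15) into the last. This gives

$$|\omega_\ell|J_\ell\preceq\Big(13\alpha+4\alpha_0W+\frac{\alpha(23.2W+18.2W^2)}{|\omega_\ell|}\Big)Z .$$

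Here $4\alpha_0W\le4\alpha+5K\alpha_0$, and

$$23.2W+18.2W^2=41.4+74.5K+28.4375K^2\le200+40K^2 .$$

As $200/|\omega_\ell|\le20$, we arrive at

$$J_\ell\preceq4\alpha\Big(\frac{10+2K\alpha_0/\alpha}{|\omega_\ell|}+\frac{10K^2}{\omega_\ell^2}\Big)Z .$$

Combining the two bounds on $J_\ell$ with (5), we have $J_\ell\preceq\kappa\alpha\eta_\ell Z$ for all pairs. Integration of (9) now yields

$$\|\Delta\psi_\ell\|\le|\Delta\psi_\ell(0)|+\mathcal D(J)\preceq|\Delta\psi_\ell(0)|+\kappa\alpha\mathcal D(\eta)Z.\tag{17}$$

Let $\lambda=\max\{0.99,\kappa\alpha\mathcal D(\eta)\}<1$. By (16) and (17), $(1-\lambda)Z\preceq\max_\ell|\Delta\psi_\ell(0)|$. Together with (14), this proves

$$\max_\ell|\Delta k_\ell(0)|\le C\Big(\max_\ell|\Delta\psi_\ell(0)|+e^{-\rho T}\Big),\tag{18}$$

where $C$ does not depend on $T$ or on the solutions.

**Step 5: conclusion.** Apply (18) to two trajectories in $\mathcal A$, with lifts chosen as close as possible at $t=0$, and let $T\to\infty$. It follows that $k$ is a Lipschitz function of $\varphi$ on $\mathcal A$. By Lemma 1, this function $u$ is defined on all of $\mathcal T_m$. Thus $\mathcal A$ is an invariant torus. It contains every invariant torus, so it is the only one.

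An arbitrary solution satisfies (12) from some time $t_0$ on. Compare it on $[t_0,t]$ with the trajectory in $\mathcal A$ that has the same phases at time $t$. After a time shift, (18) gives

$$\max_\ell|k_\ell(t)-u_\ell(\varphi(t))|\le Ce^{-\rho(t-t_0)}.$$

Since $\rho>1/2$, the theorem is proved. ∎

### C. Examples

The five-node Hebbian network of [9] has $c_{12}=2$, $c_{21}=3$, $c_{out}=12$ and $\gamma=\delta=1$. Condition (6) forces $\mu<0.0145\,w_{min}/w_{max}$, whereas (A3\*) holds for

$$\mu\le0.045\max\{1,\ |\bar w_1-\bar w_2|/10\}.$$

Next, take a complete Hebbian network with $m$ clusters of $n$ nodes and $\bar w_s=s\Omega$, $\Omega>0$. Condition (6) forces $\mu<\gamma^2/(4n^2(m-1)^4)$ for every $\Omega$. On the other hand, $\mathcal D(\eta)\le40n\gamma(1+\ln m)/\Omega$, so (A3\*) holds for

$$\mu\le\frac{\gamma\,\Omega}{180\,n\,(1+\ln m)} .$$

## IV. Frequency design for multi-cluster behavior and its limits

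### A. The trade-off between plasticity and detuning

Fix $\gamma,\mu,\delta>0$, $\delta_0\in[0,\delta]$, $\Omega\ge0$ and an integer $c\ge1$. Call a network (4) with a partition *admissible* if it satisfies (A1), (A2) and

$$c_{max}\le c,\qquad|\Gamma|_1\le\delta,\qquad|\langle\Gamma\rangle|\le\delta_0,\qquad|\omega_\ell|\ge\Omega\quad(\ell\in\mathcal L).$$

**Corollary 1.** *The conclusions of Theorem 1 hold for every admissible network if*

$$200\,\mu c\,\delta\le\gamma(\gamma+\Omega)\qquad\text{and}\qquad10\,\mu c\,\delta_0\le\gamma^{3/2}(\gamma+\Omega)^{1/2}.$$

*In particular, they hold if $\mu c\le\Lambda/200$, with $\Lambda$ from (1).*

*Proof.* Let $\gamma=1$. Then $\mu\delta d\le(1+\Omega)/100$ and $K^2\le(1+\Omega)/25$. If $\Omega\le20$, then $\mu\delta\mathcal D(\eta)\le0.21<1/\kappa$. Otherwise $1+\Omega\le1.05\,\Omega$, and

$$\mu\delta\mathcal D(\eta)\le\frac{10\mu\delta d+2K^2}{\Omega}+\frac{10\mu\delta d\,K^2}{\Omega^2}\le0.105+0.084+0.005<\frac1\kappa .\qquad∎$$

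Hence, for any gain, any rule and any partition satisfying (A2), a cluster torus can be produced by the choice of frequencies alone. One colours the clusters so that linked clusters have different colours, and assigns frequency $j\Omega$ to colour $j$, with $\Omega$ as in Corollary 1. The resonances that this creates do no harm.

**Theorem 2.** *There is an absolute constant $C_0$ such that, whenever $\mu c\ge C_0\Lambda$, some admissible network has no cluster torus.*

The examples are *chains*. In a chain, every cluster has $c$ nodes, each node of $\mathcal P_{s+1}$ receives links from all nodes of $\mathcal P_s$, and there are no other inter-cluster links.

**Proposition 1.** *Let $\gamma=1$. In (a)–(c), the assertion holds for all $\Omega$ above a threshold that depends only on the rule.*

*(a) Let $\Gamma$ be smooth, with nonzero mean and nonzero first Fourier harmonic, and let $\mu c|\langle\Gamma\rangle|=2\sqrt\Omega$. Then some three-cluster chain whose cluster frequencies differ pairwise by at least $\Omega-4$ has no cluster torus.*

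*(b) Let $\Gamma(\psi)=2\sin\psi+\cos\psi-4\cos2\psi$ and $\mu c=\Omega$. Then the two-cluster chain with $\bar w=(0,-\Omega)$ has no cluster torus.*

*(c) Let $\Gamma\not\equiv0$ be smooth with zero mean. There is $L=L(\Gamma)>0$ such that, for $\mu c=L\Omega$, some two-cluster chain with detuning $\Omega$ has no attracting cluster torus.*

*(d) For every $\kappa'\in(0,\kappa)$ there are a smooth $\Gamma$, a gain $\mu$ with $\kappa'\mu c|\Gamma|_1<1$, and a number $\omega$ with the following property. For all large $\bar w_1$, the two-cluster chain with $\bar w_2=\bar w_1-\omega$ has no cluster torus.*

**Remark 3.** For each rule in (a), such as $\Gamma=b+\cos$ with $b\ne0$, existence and non-existence are separated by a factor of at most $20$ in $\mu$ when $\Omega$ is large. Part (c) shows that linear growth is the exact worst-case order for attracting tori under each nonzero smooth rule of zero mean, including the Hebbian rule. Part (d) shows that the constant $\kappa$ in (A3\*) cannot be lowered. With $c=1$ and $\kappa'=4$, it also gives a single-link network that satisfies (6) and has no cluster torus.

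### B. Proof of Proposition 1

By Step 1, it suffices to study (7). The reflection $(\varphi,\bar w,\Gamma(\cdot))\mapsto(-\varphi,-\bar w,\Gamma(-\,\cdot))$ preserves the form of (7), so we may reflect the rule when convenient.

**Part (a).** Put $\varepsilon=\Omega^{-1/2}$ and

$$g=\varepsilon\mu c\,\Gamma=g_0+g_1\cos\psi+g_2\sin\psi+\text{higher harmonics}.$$

This function does not depend on $\varepsilon$, and $|g_0|=2$. After a reflection, $g_2\le0$. Choose $\chi_*\in\{\pi/6,5\pi/6\}$ with $g_1\cos\chi_*\ge0$. Then

$$\beta:=g_1\cos\chi_*-g_2\sin\chi_*>0 .$$

Take $\bar w=(0,\Omega,2\Omega+\nu)$ with $\nu=-2(1+\cos\chi_*)\in(-4,0)$, and suppose that an invariant torus exists.

On the invariant set $\varphi_1=0$, use the variables $\tau=\varphi_2$, $\chi=\varphi_3-2\varphi_2$, $x=\varepsilon ck_{32}$ and $y=\varepsilon ck_{21}$. By (3), $|x|,|y|\le|g|_0$ on the torus. For small $\varepsilon$ we can therefore use $\tau$ as time:

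$$\frac{d}{d\tau}\begin{pmatrix}\chi\\x\\y\end{pmatrix}=\frac1{1-\varepsilon y\sin\tau}\begin{pmatrix}\varepsilon\,(2y\sin\tau-x\sin(\tau+\chi))+\varepsilon^2\nu\\ \varepsilon^2\,(g(-\tau-\chi)-x)\\ \varepsilon^2\,(g(-\tau)-y)\end{pmatrix}.$$

Start from $(\chi,x,y)$ at $\tau=0$. Over one period, $x$ and $y$ change by $O(\varepsilon^2)$. The first variable equals $\chi+\varepsilon\chi_1(\tau)+O(\varepsilon^2)$, where

$$\chi_1(\tau)=2y(1-\cos\tau)+x\big(\cos(\tau+\chi)-\cos\chi\big).$$

Since $\chi_1(2\pi)=0$, the period map is $\Pi=\mathrm{id}+2\pi\varepsilon^2(F,H,Q)$, with $F,H,Q$ smooth in $(\chi,x,y,\varepsilon)$. In particular, the remainders below may be differentiated in $\chi,x,y$. Taking means over $\tau$, we find

$$\begin{aligned}F&=\nu+\big\langle y\chi_1'\sin\tau-x\chi_1\cos(\tau+\chi)\big\rangle+O(\varepsilon)\\&=\nu+y^2-\tfrac12x^2+\tfrac12xy\cos\chi+O(\varepsilon),\\ H&=g_0-x+\varepsilon H_1+O(\varepsilon^2),\\ Q&=g_0-y+O(\varepsilon).\end{aligned}$$

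An integration by parts gives

$$\begin{aligned}H_1&=\big\langle y\,g(-\tau-\chi)\sin\tau-g'(-\tau-\chi)\,\chi_1\big\rangle=\big\langle g(-\tau-\chi)\,(y\sin\tau-\chi_1')\big\rangle\\&=\tfrac12y\,(g_1\sin\chi+g_2\cos\chi)-\tfrac12xg_2 .\end{aligned}$$

The section $\varphi_1=\varphi_2=0$ of the torus is a closed curve, a graph over $\chi$, and $\Pi$ maps it onto itself by Lemma 1. The last component of $\Pi$ depends only on $y$ and is a contraction for $|y|\le|g|_0$. Hence $y$ is constant on the curve and equals $g_0+O(\varepsilon)$. Next, $\Pi$ sends $x-g_0$ to $(1-2\pi\varepsilon^2)(x-g_0)+O(\varepsilon^3)$. Taking the maximum of $|x-g_0|$ over the curve, we get $x=g_0+O(\varepsilon)$.

On the curve, therefore, $F=2(\cos\chi-\cos\chi_*)+O(\varepsilon)$. So $F$ vanishes at some $\chi=\chi_*+O(\varepsilon)$. This point is fixed by $\Pi$, because the curve is an invariant graph. There,

$$\frac{\partial(F,H)}{\partial(\chi,x)}=\begin{pmatrix}-1+O(\varepsilon)&-g_0\big(1-\frac12\cos\chi_*\big)+O(\varepsilon)\\ \frac12\varepsilon g_0\beta+O(\varepsilon^2)&-1+O(\varepsilon)\end{pmatrix}.$$

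The discriminant of the characteristic polynomial is $-4\varepsilon\beta(2-\cos\chi_*)+O(\varepsilon^2)$, which is negative for small $\varepsilon$. This contradicts Lemma 2, applied in the invariant plane $y=\mathrm{const}$.

**Part (b).** For the two-cluster chain with $\bar w=(0,-\Omega)$, put $\varepsilon=1/\Omega$, $g=\mu c\Gamma/\Omega$, $\psi=\varphi_1-\varphi_2$ and $x=ck_{21}/\Omega$. In the time $\Omega t$, system (7) becomes

$$\psi'=1-x\sin\psi,\qquad x'=\varepsilon\,(g(\psi)-x).\tag{19}$$

The section $\varphi_1=0$ of an invariant torus is an invariant graph $x=v_\varepsilon(\psi)$, with $v_\varepsilon$ continuous, $2\pi$-periodic and bounded by $|g|_0$.

In the present case $g=2\sin\psi+\cos\psi-4\cos2\psi$. Suppose that such graphs exist along a sequence $\varepsilon\to0$. Passing to a subsequence, assume $v_\varepsilon(0)\to x_0$, and consider the solution through $(0,v_\varepsilon(0))$.

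This solution has $\psi'>0$ at all times. Indeed, it is not an equilibrium, so at a zero of $\psi'$ we would have $x'\ne0$ and $\psi''=-x'\sin\psi\ne0$. The trajectory would then fold over the $\psi$-axis, which is impossible on a graph. Thus, along it,

$$x\sin\psi<1,\qquad\frac{dx}{d\psi}=\varepsilon\,\frac{g(\psi)-x}{1-x\sin\psi}.\tag{20}$$

*Case $|x_0|>1$.* Let $\psi_-<0<\psi_+$ be the zeros of $1-x_0\sin\psi$ adjacent to $0$. Then $\psi_-\equiv\pi-\psi_+$ modulo $2\pi$, and $\sin\psi_+\cos\psi_+>0$. The numbers $f_\pm=(g(\psi_\pm)-x_0)\sin\psi_\pm$ satisfy

$$f_+-f_-=2\sin\psi_+\cos\psi_+>0 .$$

So $f_+>0$ or $f_-<0$.

Suppose $f_+>0$. In a small fixed rectangle centred at $(\psi_+,x_0)$, both $|\sin\psi|$ and $|x|$ increase along the solution, and $|x|'\ge C\varepsilon$ with $C>0$. The solution for $\varepsilon=0$ through $(0,x_0)$ tends to the centre. By continuous dependence, ours comes arbitrarily close to the centre when $\varepsilon$ is small. The product $|x||\sin\psi|$ equals $1$ at the centre and stays below $1$ by (20). Since both factors increase, the solution can never leave the rectangle. This contradicts $|x|'\ge C\varepsilon$.

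If $f_-<0$, the same argument applies at $(\psi_-,x_0)$ in reversed time.

*Case $|x_0|=1$.* We have $g(\pi/2)=6$ and $g(-\pi/2)=2$. Choose a neighbourhood $I\subset\mathcal T_1$ of $\{\pm\pi/2\}$ on which $g\ge3/2$. Choose $\sigma\in(0,1/4)$ with $(1+\sigma)|\sin\psi|\le1-\sigma$ outside $I$.

The strip $|x|\le1+\sigma$ contains no equilibrium. In this strip, the slope (20) is $O(\varepsilon)$ outside $I$ and is at least $\varepsilon/(4(1-x\sin\psi))$ on $I$. For $|x|\le1/2$ it is $O(\varepsilon)$ everywhere.

Follow the solution for one turn of $\psi$, forward if $x_0=-1$ and backward if $x_0=1$. The sign of $x$ cannot change. The modulus $|x|$ can increase only outside $I$, and by $O(\varepsilon)$ in total. So the solution stays in the strip. It completes the turn, since otherwise it would converge to an equilibrium.

At the end of the turn, $x$ has its initial value. Its total variation over the turn is therefore $O(\varepsilon)$. It follows that $x\to x_0$ uniformly and that $\int_I(1-x\sin\psi)^{-1}d\psi$ stays bounded. This contradicts Fatou's lemma, because $\int_I(1-x_0\sin\psi)^{-1}d\psi=\infty$.

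*Case $|x_0|<1$.* Near $(x,\varepsilon)=(x_0,0)$, the return map of (20) is smooth and has the form

$$x\mapsto x+\varepsilon P_1(x)+\varepsilon^2P_2(x,\varepsilon),\qquad P_1(x)=\int_0^{2\pi}\frac{g(\psi)-x}{1-x\sin\psi}\,d\psi.\tag{21}$$

Write $x=2q/(1+q^2)$ with $|q|<1$. The Poisson kernel expansion

$$\frac{\sqrt{1-x^2}}{1-x\sin\psi}=1+2q\sin\psi-2q^2\cos2\psi+\text{higher harmonics}$$

gives

$$P_1(x)=\frac{2\pi(2q+4q^2-x)}{\sqrt{1-x^2}}=\frac{2\pi q^2(4+x)}{\sqrt{1-x^2}} .$$

Thus $P_1\ge0$, with equality only at $x=0$. Expanding the solution with $x(0)=0$ to second order in $\varepsilon$, we get

$$P_2(0,0)=\int_0^{2\pi}\big(g(\psi)\sin\psi-1\big)\Big(\int_0^\psi g\Big)d\psi .$$

The two factors are $2\sin\psi+\frac12\sin2\psi-\cos2\psi-2\sin3\psi$ and $2-2\cos\psi+\sin\psi-2\sin2\psi$. Hence $P_2(0,0)=\pi>0$. For small $\varepsilon$, the map (21) therefore has no fixed point near $x_0$. But $v_\varepsilon(0)$ is such a fixed point, a contradiction.

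**Part (c).** After a reflection, $\Gamma(\psi)\sin\psi$ takes a positive value. Choose $L$ such that $g=L\Gamma$ satisfies $\max(g\sin\psi)>1$ and $\langle g\sin\psi\rangle\ne1$. Then (19) has an equilibrium, and $|x|\ge1$ there.

In (21), $P_1(0)=0$ and $P_1'(0)=2\pi(\langle g\sin\psi\rangle-1)\ne0$. By the implicit function theorem, (19) also has a periodic orbit that winds around the cylinder with $x=O(\varepsilon)$. An attracting torus would contain both the equilibrium and this orbit, so it could not be a graph.

**Part (d).** Define $\psi_*\in(0,\pi/2)$ by $\cot\psi_*=\xi$. Since $1-\xi=\xi(1+\xi^2)$, we have $\kappa^{-1}\sin\psi_*=\xi^2$ and $\kappa^{-1}\cos\psi_*=1-2\xi$. Hence

$$E(b)=(1-b\cos\psi_*)^2-4b\sin\psi_*$$

vanishes at $b=1/\kappa$ and has negative derivative there. Choose $b\in(1/\kappa,1/\kappa')$ with $E(b)<0$. Then choose $\sigma>0$ with $b+\sigma<1/\kappa'$ and $\sigma<b(1-\sin\psi_*)$.

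Take a smooth periodic function $g=\mu c\Gamma$ that is nondecreasing on $[0,\pi/2]$ and satisfies

$$|g-b|_0\le\sigma,\qquad|g'|_0\le b,\qquad g(\psi_*)=g'(\psi_*)=b .$$

With $\omega=b\sin\psi_*$, $\psi=\varphi_1-\varphi_2$ and $x=ck_{21}$, system (7) gives

$$\dot\psi=\omega-x\sin\psi,\qquad\dot x=-x+g(\psi).$$

The rectangle $R=[0,\pi/2]\times[b-\sigma,b+\sigma]$ is forward invariant. The divergence is negative on $R$, so $R$ contains no nonconstant periodic orbit. Its only equilibrium is $(\psi_*,b)$, and the linearization there has discriminant $E(b)<0$.

Suppose that an invariant torus exists. Its section $\varphi_1=0$ is a graph over $\psi$, contained in $|x-b|\le\sigma$ by (3). The time-$2\pi/\bar w_1$ map $\Pi$ preserves this graph and maps its arc in $R$ into itself. So $\Pi$ has a fixed point on the arc, which must be $(\psi_*,b)$. For large $\bar w_1$, the eigenvalues of $D\Pi$ there are not real. This contradicts Lemma 2. ∎

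### C. Proof of Theorem 2

Let $\gamma=1$. The dynamics depends on $\mu$ and $\Gamma$ only through their product. Let $\Omega_0\ge4$ exceed the thresholds in Proposition 1(b) and in Proposition 1(a) for the rule $2-\sin\psi$. Put $\Omega'=\Omega+\Omega_0\le\Omega_0(1+\Omega)$ and $C_0=11\Omega_0$. If $\mu c\ge C_0\Lambda$, then

$$\mu c\,\delta\ge11\Omega'\qquad\text{or}\qquad\mu c\,\delta_0\ge3\sqrt{\Omega'} .$$

In the first case, take

$$\Gamma=\frac{\Omega'}{\mu c}(2\sin\psi+\cos\psi-4\cos2\psi).$$

It has zero mean and $|\Gamma|_1\le\delta$. In the second case, take

$$\Gamma=\frac{\sqrt{\Omega'}}{\mu c}(2-\sin\psi).$$

It has $|\langle\Gamma\rangle|\le|\Gamma|_1\le\delta_0\le\delta$. Proposition 1(b) or (a), respectively, applied with $\Omega'$ in place of $\Omega$, gives an admissible chain without a cluster torus. ∎

## V. Discussion and outlook

Under (A1) and (A2), the largest plasticity gain that guarantees a cluster torus for all admissible networks is $\Lambda/c$, up to absolute factors. Detuning can therefore compensate for arbitrarily strong plasticity or slow decay, and the amount needed in the worst case depends on the mean of the learning rule.

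Three questions remain open. First, (A3\*) is not necessary for an individual network, and our counterexamples use one-way links. Undirected networks may allow larger gains, and for the Hebbian rule a non-attracting torus may survive beyond the linear scale. Second, the constant $C_0$ comes from a compactness argument and is not explicit. Third, Theorem 1 gives attraction only among solutions with clustered phases. Stability against perturbations that split a cluster is studied in [10] for small inter-cluster gains, and it would be useful to extend that analysis to the range obtained here.
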